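# HOW LONG SELF-IMPROVEMENT SURVIVES SELF-REINFORCEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that copies accepted revisions into its proposal pool also copies the mistakes of its judge. For deterministic judges with finitely many outputs, a recent theorem bounds a logarithmic moment of the revision count by the cumulative negative drift. We extend this tradeoff to randomized judges with arbitrary outputs and make it sharp. One threshold, computed from the output laws, separates judges that permit sustained improvement from judges that do not. Below it, we find the optimal constant in the tradeoff and prove the bound along trajectories. The best probability of making $k$ revisions within a smaller net budget decays as a power of $k$, and we identify the exponent. For deterministic judges, we determine the probability up to constant factors at every revision count and every budget of negative drift. This decides which moments of the revision count are finite under nonnegative drift. A second sharp condition forces every rule that keeps revising to bring utility arbitrarily close to zero.

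## 1 INTRODUCTION

A self-improving system chooses its future proposals partly by choosing which revisions to keep. A harmful revision that passes the judge becomes more likely to be proposed again. An adaptive acceptance rule can respond by favoring other outputs of the judge, but it then reinforces the harmful revisions that receive those outputs.

Anonymous (2026) models this feedback with a pool of harmful templates. Theorem 2 of that paper assumes that each template has a fixed output in a finite set, and that every output occurs in the pool. For every rule and stopping time $T$, it proves

$$\eta\,\mathbb E\log(1+M_T/N)\le p(g+h)\Phi_0+\mathbb EB_T. \tag{1}$$

Here $M_T$ counts revisions, $B_T$ is the normalized cumulative negative drift, and the other symbols are constants of the model. The theorem also shows that, almost surely, infinitely many revisions force $B_\infty=\infty$. The paper notes that it neither bounds $\mathbb EM_\infty$ nor establishes optimal constants. Judges whose errors on harmful templates are only partly repeatable lie outside the theorem.

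We address all three points. Each type of harmful template may have its own output law on any measurable space. These laws define a threshold $R_*$ for the gain-to-loss ratio $R$. Above the threshold, a fixed rule has positive drift forever. Below it, every rule pays for its revisions at a rate that we compute exactly (Thm. 1). In the setting of Eq. (1), the optimal coefficient is $\eta/(1-p)$.

We then ask how often a rule can beat this rate. For arbitrary judges, a convex program gives the exact polynomial exponent under a net budget (Thm. 2). In the setting of Eq. (1), we obtain matching bounds on the joint tail of $M_T$ and $B_T$ (Thm. 3). In particular, the largest possible tail under nonnegative drift is

$$\mathbb P(M_\infty\ge k)\asymp k^{-\lambda(1-R)}(\log k)^{m-1},$$

with $\lambda$ and $m$ read off from the initial pool. Finally, we turn the tradeoff into a statement about realized utility under every adaptive rule (Thm. 4).

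**Related work.** The model, the normalization of drift, and the harmonic potential come from Anonymous (2026), whose theorem is the strongest earlier result on this tradeoff known to us. Other recent studies of acceptance rules concern statistical gates and the reuse of evaluation data (Hamm and Zhang, 2026; Hu and Tang, 2026). The closest tail estimates concern urns with fixed reinforcement. For two colors with fitness ratio $r>1$, Jiang et al. (2015; 2016) give a lower bound of order $t^{-(r-1)a}$ for the tail of the last tie time, where $a$ is the initial count of the fitter color. Our binary exponent has this form with $r=1/R$, and our upper bounds hold over all adaptive rules. Gottfried and Grosskinsky (2024) explain rare events for explosive birth processes by a delayed first birth, a mechanism that also drives our bounds. The proofs adapt weighted logarithmic potentials for dominated strategies (Akin, 1980; Hofbauer and Weibull, 1996) and product martingales for reinforced processes (Móri, 2005; Pemantle, 2007).

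## 2 SELF-REINFORCEMENT WITH A GENERAL JUDGE

### 2.1 MODEL

Fix $g,h,p\in(0,1)$ and $\omega\in(0,1]$, and assume

$$R=\frac{pg}{(1-p)h}<1.$$

Utility starts at $x_0\in(0,1)$. Write $s(x)=x(1-x)$. The pool has $J$ types of harmful templates, with counts $n_{i,t}$ and total $n_t$. The initial counts are integers $a_i\ge1$ with sum $N$. Let $\nu,P_1,\dots,P_J$ be probability laws on a measurable output space $\mathcal S$. Round $t$ draws one of three proposals.

- With probability $\omega p$, it is beneficial. Its utility change is $gs(x_t)$, and its output has law $\nu$.
- With probability $\omega(1-p)n_{i,t}/n_t$, it is harmful of type $i$. Its utility change is $-hs(x_t)$, and its output has law $P_i$.
- With probability $1-\omega$, it is null and has no effect.

Let $\mathcal F_t$ be the history before the draw, including utility and the pool. A *rule* selects a function $\pi_t:\mathcal S\to[0,1]$, jointly measurable in this history and the output. It accepts output $S$ with probability $\pi_t(S)$. Acceptance applies the utility change and, for a harmful proposal, adds one template of its type. A rule is *fixed* if $\pi_t=\pi$ for all $t$. Let $M_T$ count the nonnull acceptances before round $T$.

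The setting of Eq. (1) is the *deterministic model*: $\mathcal S=\{1,\dots,J\}$ and $P_i$ is the point mass at $i$. There $\eta=(1-p)h(1-R)$.

Write $Pf=\int f\,dP$ and set

$$\mu_{i,t}=\omega(1-p)\frac{n_{i,t}}{n_t}P_i\pi_t,\qquad \mu_t=\sum_i\mu_{i,t},\qquad \gamma_t=\omega(1-p)R\,\nu\pi_t. \tag{2}$$

Given $\mathcal F_t$, type $i$ is copied with probability $\mu_{i,t}$, and a beneficial proposal is accepted with probability $(h/g)\gamma_t$.

**Definition 1** (Drift and cost)**.** The drift is $D_t=\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]=hs(x_t)(\gamma_t-\mu_t)$. The cost and the net cost are

$$B_T=\sum_{t<T}\frac{(D_t)_-}{n_ts(x_t)}=h\sum_{t<T}\frac{(\mu_t-\gamma_t)_+}{n_t},\qquad \widetilde B_T=h\sum_{t<T}\frac{\mu_t-\gamma_t}{n_t}\le B_T. \tag{3}$$

The model is *initially improving* if some rule has $D_0>0$.

Positive constants $c,C$ may change between occurrences. They depend on the model but never on the rule. The notation $\asymp$ means equality up to such factors.

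### 2.2 THE THRESHOLD

With $f$ ranging over bounded measurable functions $\mathcal S\to[0,\infty)$, define

$$R_*=\inf_{f:\ \nu f>0}\frac{\max_iP_if}{\nu f}\in[0,1]. \tag{4}$$

**Theorem 1** (Threshold and optimal cost of revision)**.**

*(a) If $R>R_*$, some fixed rule has $D_t>0$ at every round and $M_\infty=\infty$ almost surely. If $R=R_*$ and $\mathcal S$ is finite, the same holds with $D_t\ge0$.*

*(b) If $R<R_*$, put $c_*=h(1-R/R_*)$. Every rule satisfies*

$$\mathbb P\Big(\sup_{T\ge0}\{c_*\log(1+M_T)-B_T\}>z\Big)\le Ce^{-cz},\qquad z\ge0. \tag{5}$$

*Hence $c_*\mathbb E\log(1+M_T)\le C+\mathbb EB_T$ for every random time $T$. Also, $\liminf_T B_T/\log M_T\ge c_*$ almost surely on $\{M_\infty=\infty\}$.*

*(c) If $R<R_*$, some rule has $M_\infty=\infty$ and $B_T/\log M_T\to c_*$ almost surely. Every fixed rule with $\nu\pi>0$ almost surely has $D_t<0$ for all large $t$.*

*Proof sketch.* Minimax duality gives weights $v_i\ge0$ with sum $R/R_*$ and $\sum_iv_iP_i\ge R\nu$. The potential $\log n_t-\sum_iv_i\log n_{i,t}$ is at least $(1-R/R_*)\log n_t$. Up to a martingale and a constant, it is at most $B_t/h$. An auxiliary count transfers the bound from copies to revisions. App. B contains the proof.

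In the deterministic model, $R_*=1$ and $c_*=\eta/(1-p)$. Anonymous (2026, Eq. 30) computed this rate for the rule that accepts everything. Thus no use of a deterministic judge in that model has a lower asymptotic cost than ignoring it.

### 2.3 PARTLY REPEATED ERRORS

Consider a binary judge that passes all beneficial proposals and $b_0$ of $N$ harmful identities, with $\epsilon=b_0/N<R$. At each round it uses one fixed error set with probability $\kappa$, and a fresh uniform $b_0$-subset otherwise. The endpoints $\kappa=1$ and $\kappa=0$ are the two judges compared by Anonymous (2026). All values of $\kappa$ give the same evaluation accuracy.

Identities in the fixed set pass with probability $\kappa+(1-\kappa)\epsilon$, and the others pass no more often. By Eq. (4), this probability is $R_*$. Infinitely many revisions with nonnegative drift are therefore possible exactly when

$$\kappa\le\frac{R-\epsilon}{1-\epsilon}.$$

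For $\epsilon=1/5$ and $R=1/2$, the boundary is $3/8$.

Randomness alone need not help. If the outputs of the deterministic model pass through any common noisy channel, $\nu$ remains a mixture of the $P_i$, and $R_*$ remains one.

## 3 ADAPTIVE RULES AND THE REVISION COUNT

Thm. 1 says that $k$ revisions typically cost at least about $c_*\log k$. We now compute the best chance of paying less. For $\beta\in[0,1)$, and with $f$ as in Eq. (4), let

$$\alpha(\beta)=\inf\Big\{\sum_ia_i(P_if-1)_+:\ R\,\nu f=1-\beta\Big\}. \tag{6}$$

For finite $\mathcal S$ this is a linear program.

**Theorem 2** (Exact exponent for a general judge)**.** *In an initially improving model, for each $\beta\in[0,1)$ and as $k\to\infty$,*

$$\sup_{\text{rules}}\mathbb P\big(\exists T:\ M_T\ge k,\ \widetilde B_T\le h\beta\log k\big)=k^{-\alpha(\beta)+o(1)}. \tag{7}$$

*The exponent is positive exactly when $R<(1-\beta)R_*$. The upper bound holds without initial improvement, and also with $B_T$ in place of $\widetilde B_T$.*

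*Proof sketch.* The dual of Eq. (6) selects the weights in a product supermartingale, which gives the upper bound. For the lower bound, accept in proportion to $f$. Type $i$ would then grow to about $k^{P_if}$ entries. Delaying its first copy keeps it at order $k$ or below, and has probability about $k^{-a_i(P_if-1)_+}$. App. C carries out this change of measure.

**Deterministic judges.** In the deterministic model we can remove the $o(1)$ and work with the cost $B_T$ of Eq. (1). Let

$$\lambda=\min_{i:\ \nu_i>0}\frac{a_i}{R\nu_i},\qquad m=\#\{i:a_i=\lambda R\nu_i\}. \tag{8}$$

Positive drift is available at a pool exactly when $n_{i,t}<R\nu_in_t$ for some $i$. Initial improvement therefore means $\lambda<N$.

Call a rule *balanced* if it depends only on the pool, chooses $\pi_t\ne0$ with $D_t=0$ whenever positive drift is available, and rejects everything otherwise. Such rules exist: mix a choice having positive drift with accepting everything, which has negative drift.

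**Theorem 3** (Joint tail of revisions and cost)**.** *In the deterministic model with $\lambda<N$, uniformly over integers $k\ge1$ and budgets $b\ge0$,*

$$\sup_{\text{rules}}\mathbb P(\exists T:\ M_T\ge k,\ B_T\le b)\asymp(1+z)^{m-1}e^{-\lambda z},\qquad z=\Big((1-R)\log k-\frac bh\Big)_+. \tag{9}$$

*At $b=0$, every balanced rule attains this order for all $k$ simultaneously.*

*Proof sketch.* Divide the trajectory at the first copies of the $m$ types that attain the minimum in Eq. (8). In each of the first $m$ stages, the rise of the potential has a tail of order at most $e^{-\lambda z}$. The remaining rise has a strictly lighter tail. Their sum gives the factor $(1+z)^{m-1}$. Under a balanced rule, an exact martingale reverses the estimate for each stage (App. D).

**Corollary 1** (Moments under nonnegative drift)**.** *Let $r>0$. For any judge, $\mathbb EM_\infty^r$ is bounded uniformly over rules with $D_t\ge0$ at every round if $r<\alpha(0)$. In the deterministic model with $\lambda<N$, we have $\alpha(0)=\lambda(1-R)$, and every balanced rule has $\mathbb EM_\infty^r=\infty$ for $r\ge\alpha(0)$.*

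*Proof.* These rules have $\widetilde B_T\le B_T=0$. Sum the tails in Eqs. (7) and (9) against $k^{r-1}$. Lem. 1 gives the value of $\alpha(0)$. □

For the binary judge with $\kappa=1$, all rules with nonnegative drift thus have a finite mean revision count if and only if $b_0(1-R)>R$.

Anonymous (2026, Sec. 4.1) simulates the rule that maximizes acceptance subject to $D_t\ge0$. With ties broken by the pool, this rule is balanced as long as positive drift is available, since any slack could be spent on more acceptance. Its tail therefore has the largest possible order. In that experiment $a=(8,20,32)$, $\nu=(0.6,0.3,0.1)$, and $R=1/2$, so the order is $k^{-40/3}$.

**Long-term utility.** To pass from drift to realized utility, define

$$g_1=-\log(1-g),\qquad h_1=\log(1+h),\qquad R_1=\frac{pg_1}{(1-p)h_1}>R.$$

**Theorem 4** (Utility under every rule)**.** *If $R_1<R_*$, every rule has $\liminf_tx_t=0$ almost surely on $\{M_\infty=\infty\}$. In particular, $\mathbb P(x_t\to1)=0$. If $R_1>R_*$, some fixed rule has $\mathbb P(x_t\to1)>0$.*

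*Proof sketch.* When $R_1<R_*$, the logit increments divided by $n_t$ sum to $-\infty$. Summation by parts then rules out any lower bound on the logit. When $R_1>R_*$, a fixed rule has positive logit drift near utility one (App. E).

Proposition 3 of Anonymous (2026) identifies the boundary $R_1=1$ for one fixed rule and a deterministic binary judge. Thm. 4 shows that adaptation cannot move this boundary.

## 4 CONCLUSION AND DISCUSSION

The threshold $R_*$ decides whether reinforcement ends improvement, and it depends only on the output laws. The initial counts then govern how long a fortunate run can last. For deterministic judges, Thm. 3 gives the whole tradeoff up to constants.

For randomized judges, the exponent in Thm. 2 is exact for net cost. We prove only the upper bound for the larger cost $B_T$. We do not classify $R=R_*$ with infinitely many outputs, or $R_1=R_*$. All results assume finitely many harmful types and output laws that do not change over time.

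## REPRODUCIBILITY STATEMENT

Apps. A–E contain complete proofs. All numerical values are evaluations of the stated formulas.

## REFERENCES

Ethan Akin. Domination or equilibrium. *Mathematical Biosciences*, 50:239–250, 1980.

Anonymous. When self-reinforcement ends self-improvement. Under review at ICLR 2027, 2026.

Thomas Gottfried and Stefan Grosskinsky. Tails of explosive birth processes and applications to non-linear Pólya urns. arXiv:2406.15006, 2024.

Jihun Hamm and Yunbei Zhang. TAME: A unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416, 2026.

Josef Hofbauer and Jörgen W. Weibull. Evolutionary selection against dominated strategies. *Journal of Economic Theory*, 71(2):558–573, 1996.

Litao Hu and Yutong Tang. The winner's curse in LLM self-improvement loops: Selection noise, lock-in, and acceptance rules. arXiv:2610.09239, 2026.

Bo Jiang, Liyuan Sun, Daniel R. Figueiredo, Bruno Ribeiro, and Don Towsley. On the duration and intensity of cumulative advantage competitions. *Journal of Statistical Mechanics*, 2015. arXiv:1402.4536.

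Bo Jiang, Daniel R. Figueiredo, Bruno Ribeiro, and Don Towsley. On the duration and intensity of competitions in nonlinear Pólya urn processes with fitness. arXiv:1604.02097, 2016.

Tamás F. Móri. The maximum degree of the Barabási–Albert random tree. *Combinatorics, Probability and Computing*, 14(3):339–348, 2005.

Robin Pemantle. A survey of random processes with reinforcement. *Probability Surveys*, 4:1–79, 2007.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

# A Duality and a Maximal Inequality

Write $\Delta u_t=u_{t+1}-u_t$ and $\mathsf H_n=\sum_{j=1}^n1/j$, so that $\log n\le\mathsf H_{n-1}\le1+\log n$. We use three standard facts. The first two also hold conditionally after a stopping time.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at one ever reaches $e^z$ with probability at most $e^{-z}$.
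- **The $L^2$ bound.** Suppose $U_t$ is $\mathcal F_{t+1}$-measurable and $\sum_tU_t^2\le K$ surely. Then $\sum_t(U_t-\mathbb E[U_t\mid\mathcal F_t])$ converges almost surely. Its partial sums ever reach absolute value $z$ with probability at most $K/z^2$.
- **The minimax theorem** (Sion, 1958). For convex sets $\Theta,\mathcal K\subset\mathbb R^J$ with $\Theta$ compact, a function affine in each variable satisfies $\inf_{\mathcal K}\max_\Theta=\max_\Theta\inf_{\mathcal K}$.

A count increases from each value at most once. The $L^2$ bound therefore applies with $K=2$ to $\Delta n_t/n_t$ and to $\Delta n_{i,t}/n_{i,t}$, as in Anonymous (2026, App. A.4). Almost surely,

$$\sum_{t<T}\frac{\mu_t}{n_t}=\log n_T+O(1),\qquad\sum_{t<T}\frac{\mu_{i,t}}{n_{i,t}}=\log n_{i,T}+O(1), \tag{10}$$

where the errors are random and bounded in $T$.

## A.1 Covers

For nonzero $v\in[0,\infty)^J$, let $|v|=\sum_iv_i$ and $\lambda(v)=\min_{v_i>0}a_i/v_i$. Call the minimizing types *critical*, and let $m(v)$ be their number. Call $v$ a *cover* if $\sum_iv_iP_i\ge R\nu$ as measures. By Eq. (2), a cover satisfies, under every rule,

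$$\sum_iv_i\frac{\mu_{i,t}}{n_{i,t}}\ge\frac{\gamma_t}{n_t}. \tag{11}$$

**Lemma 1** (Duality)**.** *If $R_*>0$, some cover has $|v|=R/R_*$. Moreover, $\alpha(\beta)>0$ if and only if $R<(1-\beta)R_*$, and in that case*

$$\alpha(\beta)=\max_{v\text{ a cover}}\lambda(v)(1-\beta-|v|). \tag{12}$$

*In the deterministic model, $\alpha(\beta)=\lambda(1-\beta-R)_+$.*

*Proof.* Consider the convex set $\mathcal K=\{(P_if)_i:R\nu f=1\}$, and put $\ell(w)=\inf_{r\in\mathcal K}w\cdot r$ for $w\ge0$. If $\ell(w)>0$, testing with $f=\mathbf 1_E/(R\nu(E))$ shows that $w/\ell(w)$ is a cover. Conversely, every cover has $\ell(v)\ge1$.

Minimax over the probability simplex gives $\max_{|w|=1}\ell(w)=R_*/R$. This proves the first claim. Minimax over the box $0\le w_i\le a_i$ gives

$$\alpha(\beta)=\inf_{r\in\mathcal K}\max_w\sum_iw_i\{(1-\beta)r_i-1\}=\max_w\{(1-\beta)\ell(w)-|w|\}.$$

The last objective is positively homogeneous, and the box contains the simplex. Its maximum is therefore positive exactly when $(1-\beta)R_*>R$.

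In that case a maximizer has $w_i=a_i$ for some $i$, since otherwise it could be scaled up. The cover $v=w/\ell(w)$ has $\lambda(v)=\ell(w)$ and gives the value $\alpha(\beta)$ in Eq. (12). No cover gives more, because $\lambda(v)v$ always lies in the box. In the deterministic model, the covers are the vectors $v\ge R\nu$, and $R\nu$ is optimal. □

## A.2 From Copies to Revisions

Fix $\varepsilon\in(0,1]$ and put $\zeta_t=\max(\mu_t,\varepsilon\gamma_t)<1$. Define an auxiliary count with $y_0=N$. It increases by one whenever the pool does. In other rounds it increases by one with probability $(\zeta_t-\mu_t)/(1-\mu_t)$, using extra randomness that we add to the filtration. Thus $y_t\ge n_t$ and $\mathbb E[\Delta y_t\mid\mathcal F_t]=\zeta_t$.

**Lemma 2** (Comparison of counts)**.** *Let $\delta=(1+h/(g\varepsilon))^{-1}$ and $W=\sup_T\{\delta M_T/4-(y_T-N)\}\ge0$. Then $\mathbb P(W>z)\le e^{-z}$.*

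*Proof.* We have $\mathbb E[\Delta M_t\mid\mathcal F_t]=\mu_t+(h/g)\gamma_t\le\zeta_t/\delta$. Both increments are zero or one, so

$$e^{\delta\Delta M_t/4-\Delta y_t}\le(1+\delta\Delta M_t/2)(1-\Delta y_t/2)\le1+(\delta\Delta M_t-\Delta y_t)/2.$$

The conditional mean is at most one. Apply Ville's inequality. □

## A.3 The Tail of the Potential

For nonzero $v\ge0$, define

$$\xi_t=\sum_iv_i\frac{\Delta n_{i,t}}{n_{i,t}},\qquad e_t=\frac{\zeta_t}{y_t}-\sum_iv_i\frac{\mu_{i,t}}{n_{i,t}},\qquad X_T=\sum_{t<T}\Big(\frac{\Delta y_t}{y_t}-\xi_t-e_t\Big).$$

Then $X$ is a martingale. Put $X^*=\sup_TX_T$ and

$$\Psi_v(z)=(1+z_+)^{m(v)-1}e^{-\lambda(v)z_+}.$$

A bounded shift of $z$ changes $\Psi_v$ by a bounded factor. The tail of a sum of $m(v)$ independent exponentials of rate $\lambda(v)$ is of order $\Psi_v$.

**Lemma 3** (Maximal inequality)**.** *Under every rule, $\mathbb P(X^*\ge z)\le C\Psi_v(z)$ for all real $z$, where $C$ depends only on $v$ and the initial counts.*

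*Proof.* Abbreviate $\lambda=\lambda(v)$ and $m=m(v)$. Let $\sigma_l$ be the first time at which $l$ critical types exceed their initial counts, with $\sigma_0=0$ and $\sigma_{m+1}=\infty$. For $0\le l\le m$, set

$$Y_l=\sup_{\sigma_l\le T<\sigma_{l+1}}(X_T-X_{\sigma_l}),$$

with $Y_l=0$ if $\sigma_l=\infty$. Each increment of $X$ is at most $1+|v|$, so $X^*\le m(1+|v|)+\sum_lY_l$.

**One stage.** Choose $\lambda'>\lambda$ with $\lambda'v_i<a_i+1$ for critical types and $\lambda'v_i<a_i$ for the others. Let $\vartheta=\lambda$ if $l<m$, and $\vartheta=\lambda'$ if $l=m$. On $\{\sigma_l<\infty\}$, consider

$$V_T=\prod_{\sigma_l\le t<T}\Big(1+\vartheta\frac{\Delta y_t}{y_t}\Big)(1-\vartheta\xi_t)\exp(-\vartheta e_t).$$

At most one type is copied in a round, so every factor is nonnegative. Since $(1+u)(1-u')\le1+u-u'$ for $u,u'\ge0$, the product of the first two factors has conditional mean at most $1+\vartheta e_t\le\exp(\vartheta e_t)$. Hence $V$ is a nonnegative supermartingale.

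The equality $\vartheta\xi_t=1$ occurs only at the first copy of a critical type. All other values of $\vartheta\xi_t$ are at most a constant smaller than one. Also $\sum_t(\Delta y_t/y_t)^2\le2$ and $\sum_t\xi_t^2\le2|v|^2$. A second-order expansion of the logarithms therefore gives

$$\log V_T\ge\vartheta(X_T-X_{\sigma_l})-C,\qquad\sigma_l\le T<\sigma_{l+1}.$$

By Ville's inequality, $\mathbb P(Y_l>C+z\mid\mathcal F_{\sigma_l})\le e^{-\vartheta z}$ for $z\ge0$.

**Combining the stages.** Each $Y_l$ is $\mathcal F_{\sigma_{l+1}}$-measurable. Conditioning from the last stage backward shows that $X^*$ is stochastically dominated by $C+\Gamma+E'$. Here $\Gamma$ is a sum of $m$ independent exponentials of rate $\lambda$, and $E'$ is an independent exponential of rate $\lambda'$. For $z\ge0$, conditioning on $E'$ gives

$$\mathbb P(\Gamma+E'\ge z)\le C(1+z)^{m-1}e^{-\lambda z}\,\mathbb Ee^{\lambda E'}.$$

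The expectation is finite because $\lambda'>\lambda$. The claim is trivial for $z<0$. □

Finally, suppose $|v|\le1$. The sums of $\Delta y_t/y_t$ and $\xi_t$ telescope into harmonic numbers, and $n_{i,T}\le y_T$. Thus

$$(1-|v|)\log y_T\le\mathsf H_{y_T-1}-\sum_iv_i\mathsf H_{n_{i,T}-1}\le\mathsf H_{N-1}+X^*+\sum_{t<T}e_t. \tag{13}$$

If $v$ is a cover and $\varepsilon=1$, Eq. (11) gives $e_t\le(\mu_t-\gamma_t)_+/n_t$. In that case

$$(1-|v|)\log y_T\le\mathsf H_{N-1}+X^*+B_T/h. \tag{14}$$

# B Proof of the Threshold Theorem

*Proof of Thm. 1.* **Part (a).** If $R>R_*$, rescale a suitable $f$ in Eq. (4) to obtain $\pi\le1$ with $\max_iP_i\pi<R\nu\pi$. Then $\mu_t<\gamma_t$ at every pool. Each round has a beneficial acceptance with conditional probability $\omega p\,\nu\pi>0$, so infinitely many occur. For finite $\mathcal S$, Eq. (4) with the normalization $\nu f=1$ is a feasible linear program bounded below. Its minimum is attained, which gives the claim at $R=R_*$.

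**Part (b).** Take $\varepsilon=1$ and a cover with $|v|=R/R_*<1$. The definition of $W$ gives $M_T\le4(y_T+W)/\delta$, and hence $1+M_T\le(5/\delta)y_T(1+W)$. By Eq. (14), for all $T$,

$$c_*\log(1+M_T)-B_T\le h\{\mathsf H_{N-1}+\log(5/\delta)+X^*+W\}.$$

Lems. 2 and 3 prove Eq. (5). The supremum there is almost surely finite and has mean at most $C$, which gives both consequences.

**Part (c).** For each integer $j\ge0$, choose $f_j:\mathcal S\to[0,1]$ with $\nu f_j>0$ and $\max_iP_if_j\le r_j\nu f_j$, where $r_j=R_*+1/(j+1)$. Use $\pi_t=f_{M_t}$. Each revision arrives after an almost surely finite wait, so $M_t\to\infty$. Moreover,

$$(\mu_t-\gamma_t)_+\le(1-R/r_{M_t})\mu_t.$$

Eq. (10) and $n_T\le N+M_T$ give $\limsup_T B_T/\log M_T\le c_*$. Part (b) gives the reverse bound.

For a fixed rule, put $u_T=\sum_{t<T}\omega(1-p)/n_t$. This diverges because $n_t\le N+t$. By Eq. (10), $\log n_{i,T}=(P_i\pi)u_T+O(1)$, so the pool concentrates on the types that maximize $P_i\pi$. Hence

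$$\gamma_t-\mu_t\longrightarrow\omega(1-p)\Big(R\nu\pi-\max_iP_i\pi\Big)\le\omega(1-p)(R-R_*)\nu\pi<0.\qquad\square$$

# C Proof of the Exponent for a General Judge

*Proof of Thm. 2.* Lem. 1 gives the condition for a positive exponent. Write $L=\log k$. In this proof, constants may depend on all choices made before $k$.

**Upper bound.** We may assume $\alpha(\beta)>0$. Let $v$ attain the maximum in Eq. (12), and choose $\varepsilon\in(0,1]$ so small that $v'=(1+\varepsilon)v$ has $|v'|<1-\beta$. Apply App. A to $v'$ with this $\varepsilon$. Eq. (11) gives

$$e_t\le\frac{\mu_t+\varepsilon\gamma_t-(1+\varepsilon)\gamma_t}{n_t},\qquad\text{so}\qquad\sum_{t<T}e_t\le\widetilde B_T/h.$$

By Lem. 2, outside an event of probability $e^{-\delta k/8}$, every $T$ with $M_T\ge k$ has $y_T\ge\delta k/8$. If also $\widetilde B_T\le h\beta L$, Eq. (13) forces $X^*\ge(1-\beta-|v'|)L-C$. Lem. 3 bounds the probability in Eq. (7) by

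$$e^{-\delta k/8}+C(1+L)^{J-1}k^{-\lambda(v')(1-\beta-|v'|)}.$$

As $\varepsilon\to0$, the exponent tends to $\alpha(\beta)$.

**Choice of a function for the lower bound.** Fix $\varepsilon\in(0,1)$ and write $A(f)=\sum_ia_i(P_if-1)_+$. We claim that some $f$ satisfies

$$R\nu f>1-\beta,\qquad A(f)\le\alpha(\beta)+\varepsilon,\qquad\min_iP_if\le1. \tag{15}$$

A slight enlargement of a near minimizer in Eq. (6) meets the first two conditions. Suppose it has $P_if>1$ for all $i$. Initial improvement gives, after rescaling, a function $f_0$ with $R\nu f_0>1>\sum_ia_iP_if_0/N$. Move along the segment from $f$ to $f_0$ until the smallest of the $J$ integrals first equals one. Up to that point, $A$ equals the affine function $\sum_ia_iP_i(\cdot)-N$, which decreases along the segment. The first condition holds on the whole segment. This proves the claim.

Put $r_i=P_if$ and $A=A(f)$, and relabel the types so that $r_1\le1$. Choose $\tau\in(0,1]$ with $\tau f\le\varepsilon$, and a positive integer $K$ with

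$$1+A/K-R\nu f<\beta. \tag{16}$$

**The rule.** The rule has three phases.

1. Accept everything for $K$ rounds.
2. Use $\pi_t=\tau f$ while the clock $u_t=\sum_{K\le t'<t}\omega(1-p)\tau/n_{t'}$ is less than $L$.
3. Accept everything until $n_t\ge N+k$. This phase may be empty.

Call the final time $T$, so that $M_T\ge k$. Phase 2 has bounded length because $n_t\le N+t$. In that phase,

$$\Delta u_t\le1,\qquad\mu_t\le\varepsilon,\qquad\mu_{i,t}=n_{i,t}r_i\Delta u_t,\qquad\gamma_t/n_t=(R\nu f)\Delta u_t.$$

Both $T$ and $\widetilde B_T$ are functions of the path of the pool.

**Change of measure.** Define a second law $\mathbb Q$ on these paths. In phase 1, every round copies type 1. In phase 2, a type with $r_i>1$ is *blocked* while $u_t<(1-1/r_i)L$. The copying probabilities of blocked types are transferred to the outcome in which nothing is copied. All other transitions are unchanged.

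Let $q_t$ be the probability transferred in round $t$. Type 1 is never blocked, so a blocked type still has count $a_i$. It follows that

$$\sum_tq_t\le\sum_{i:\,r_i>1}a_ir_i\{(1-1/r_i)L+1\}=AL+O(1).$$

Phase 1 contributes a positive constant to the likelihood ratio of $\mathbb P$ to $\mathbb Q$. A round of phase 2 contributes either one or

$$\frac{1-\mu_t}{1-\mu_t+q_t}\ge\exp\Big(-\frac{q_t}{1-\varepsilon}\Big).$$

The time $T$ is finite almost surely under both laws. Summing over finite paths, every event $E$ determined by the path up to $T$ satisfies

$$\mathbb P(E)\ge c\,k^{-A/(1-\varepsilon)}\,\mathbb Q(E). \tag{17}$$

**Cost under the new law.** In phase 2, an unblocked type has $\mathbb E_{\mathbb Q}[n_{i,t+1}\mid\mathcal F_t]\le n_{i,t}e^{r_i\Delta u_t}$. Its count multiplied by $\exp(-\sum r_i\Delta u_t)$, with the sum over its past unblocked rounds, is therefore a supermartingale. That sum never exceeds $L+r_i$. The mean pool size at the end of phase 2 is thus at most $Ck$. By Markov's inequality, $\log n_T\le L+O(1)$ with $\mathbb Q$-probability at least $3/4$.

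After phase 1, the copying probability under $\mathbb Q$ is $\mu_t-q_t$. The $L^2$ bound gives

$$\sum_{K\le t<T}\frac{\mu_t-q_t}{n_t}\le\log n_T+4$$

with $\mathbb Q$-probability at least $3/4$. We also have $n_t\ge K$ in these rounds, and $\sum_{t<T}\gamma_t/n_t\ge(R\nu f)L$. Hence, with $\mathbb Q$-probability at least $1/2$,

$$\widetilde B_T/h\le(1+A/K-R\nu f)L+O(1),$$

with a deterministic error term. By Eq. (16), this is at most $\beta L$ for large $k$. Eqs. (15) and (17) bound the probability in Eq. (7) below by $ck^{-(\alpha(\beta)+\varepsilon)/(1-\varepsilon)}$. Let $\varepsilon\to0$. □

# D Proof of the Joint Tail for Deterministic Judges

*Proof of Thm. 3.* Use the cover $v=R\nu$. It has $|v|=R$, $\lambda(v)=\lambda$, and $m(v)=m$. Write $\Psi=\Psi_v$.

**Upper bound.** Take $\varepsilon=1$. If $W\le\delta k/8$, then $M_T\ge k$ implies $y_T\ge\delta k/8$. If also $B_T\le b$, Eq. (14) gives $X^*\ge(1-R)\log k-b/h-C$. Lems. 2 and 3 bound the probability in Eq. (9) by $e^{-\delta k/8}+C\Psi(z)$. The first term is absorbed because $\Psi(z)\ge k^{-\lambda}$.

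**The chain of copies.** Fix a balanced rule. Say that it *halts* when $n_i\ge v_in$ for all $i$. Before halting, $\mu_t$ is positive and constant between copies. The next copy therefore occurs almost surely, and it has type $i$ with probability $\mu_{i,t}/\mu_t$. Index the pool by the number $j$ of copies, and freeze it after halting.

Let $\xi=v_i/n_i$ when the next copy has type $i$. Eq. (11) is an equality for this cover, and $\gamma_t=\mu_t$. Before halting, therefore,

$$\mathbb E[\xi\mid\text{past}]=1/n. \tag{18}$$

The potential

$$F=\mathsf H_{n-1}-\sum_iv_i\mathsf H_{n_i-1}\ge(1-R)\log n$$

has increment $1/n-\xi$. It is a martingale, and its squared increments sum to at most $4$. The $L^2$ bound has two consequences.

(i) The potential converges, so the rule halts almost surely.

(ii) After any stopping time, with conditional probability at least $1/2$, the potential never falls more than $3$ below its value at that time.

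At halting, $\mathsf H_{n_i-1}\ge\log(v_in)$ whenever $v_i>0$. Thus

$$F_\infty\le(1-R)\log n_\infty+C. \tag{19}$$

**One stage.** Define $\sigma_l$ as in Lem. 3, now for the chain of copies. A critical type that has not been copied has $n_i=\lambda v_i<Nv_i\le nv_i$, which prevents halting. By (i), all of $\sigma_1,\dots,\sigma_m$ are finite almost surely.

Fix $l<m$ and $u\ge0$. For $\sigma_l\le j\le\sigma_{l+1}$, let $V_j$ be the product of the factors

$$\frac{1-\lambda\xi}{1-\lambda/n}$$

over the steps from $\sigma_l$ to $j$. By Eq. (18) and $\lambda<N$, this is a nonnegative martingale. It starts at one and vanishes at $\sigma_{l+1}$. The bounds $1-\lambda\xi\le e^{-\lambda\xi}$ and $(1-\lambda/n)^{-1}\le e^{\lambda/n+C/n^2}$ give

$$V_j\le Ce^{\lambda(F_j-F_{\sigma_l})}.$$

Let $\rho$ be the earlier of $\sigma_{l+1}$ and the first $j\ge\sigma_l$ with $F_j-F_{\sigma_l}\ge u+3$. The increments of $F$ are at most one, so $V$ stopped at $\rho$ is bounded by $Ce^{\lambda(u+4)}$. Optional stopping yields

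$$1\le Ce^{\lambda(u+4)}\,\mathbb P(\rho<\sigma_{l+1}\mid\text{past at }\sigma_l).$$

Applying (ii) at $\rho$, we obtain a constant $c_0>0$ with

$$\mathbb P(F_{\sigma_{l+1}}-F_{\sigma_l}\ge u\mid\text{past at }\sigma_l)\ge c_0e^{-\lambda u},\qquad u\ge0. \tag{20}$$

**Zero budget.** By Eq. (20), the conditional tail of each stage increment is, at every real argument, at least $c_0$ times the tail of an exponential of rate $\lambda$. The same comparison holds for means of nonnegative nondecreasing functions. Conditioning backward over the $m$ stages gives

$$\mathbb P(F_{\sigma_m}-F_0\ge u)\ge c_0^m\,\mathbb P(\Gamma\ge u)\ge c\Psi(u),$$

with $\Gamma$ as in Lem. 3. Apply (ii) at $\sigma_m$, and use $F_0\ge0$ and Eq. (19). This proves

$$\mathbb P(n_\infty\ge k)\ge c\Psi((1-R)\log k),\qquad k\ge1. \tag{21}$$

Since $M_\infty\ge n_\infty-N$ and $B_\infty=0$, the claim for $b=0$ follows.

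**Positive budget.** Let $k_0=\lceil2N\exp\{4+z/(1-R)\}\rceil$. Run the balanced rule until the pool has size $k_0$. By Eq. (21), this happens with probability at least $c\Psi(z)$, and it costs nothing. If $k_0\ge N+k$, we are done.

Otherwise, accept everything until the pool has size $N+k\le2Nk$. In these rounds $\gamma_t=R\mu_t$. By the $L^2$ bound, with conditional probability at least $1/2$, the total cost is at most

$$h(1-R)\Big(\log\frac{N+k}{k_0}+4\Big)\le h\{(1-R)\log k-z\}\le b.\qquad\square$$

# E Long-Term Utility

*Proof of Thm. 4.* Let $\theta_t=\log[x_t/(1-x_t)]$. Beneficial and harmful acceptances change it by

$$\ell_+(x)=\log\Big(1+\frac g{1-gx}\Big),\qquad\ell_-(x)=\log\Big(1-\frac h{1+hx}\Big).$$

Both functions are bounded and increasing on $[0,1]$, with $\ell_+(1)=g_1$ and $\ell_-(1)=-h_1$. If $U_t$ indicates a beneficial acceptance, then $\Delta\theta_t\le g_1U_t-h_1\Delta n_t$.

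**Below the threshold.** Suppose $R_1<R_*$. Let $S_T=\sum_{t<T}U_t/n_t$, with compensator $\bar S_T=(h/g)\sum_{t<T}\gamma_t/n_t$. Eqs. (10) and (11), for a cover with $|v|=R/R_*$, give

$$\bar S_T\le\frac p{(1-p)R_*}\log n_T+O(1).$$

Choose $\varepsilon>0$ so that $\chi=(e^\varepsilon-1)/\varepsilon$ satisfies $\chi R_1<R_*$. Since $e^{\varepsilon u}\le1+\varepsilon\chi u$ on $[0,1]$, the process $\exp\{\varepsilon(S_T-\chi\bar S_T)\}$ is a nonnegative supermartingale. Hence $S_T\le\chi\bar S_T+O(1)$ almost surely.

If $n_T$ stays bounded, then so does $S_T$, and $M_\infty<\infty$. On $\{M_\infty=\infty\}$ we therefore have $n_T\to\infty$ and

$$\sum_{t<T}\frac{\Delta\theta_t}{n_t}\le h_1\Big(\frac{\chi R_1}{R_*}-1\Big)\log n_T+O(1)\longrightarrow-\infty.$$

Suppose such a path had $\theta_t\ge-K$ for all $t$. Summation by parts would give

$$\sum_{t<T}\frac{\Delta\theta_t}{n_t}=\frac{\theta_T+K}{n_{T-1}}-\frac{\theta_0+K}N+\sum_{t=1}^{T-1}(\theta_t+K)\Big(\frac1{n_{t-1}}-\frac1{n_t}\Big)\ge-\frac{\theta_0+K}N,$$

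a contradiction. Thus $\liminf_tx_t=0$. On $\{M_\infty<\infty\}$, utility is eventually constant in $(0,1)$.

**Above the threshold.** This part adapts the trapping argument of Anonymous (2026, App. H). Suppose $R_1>R_*$, and fix $\pi$ with $\max_iP_i\pi<R_1\nu\pi$. At every pool,

$$\mathbb E[\Delta\theta_t\mid\mathcal F_t]\ge\omega\Big\{p\,(\nu\pi)\,\ell_+(x_t)+(1-p)\Big(\max_iP_i\pi\Big)\ell_-(x_t)\Big\}.$$

The right side is positive at $x_t=1$. It is therefore at least some $c>0$ whenever $\theta_t$ is at least some level $\bar\theta$.

The increments are bounded, so for small $\varepsilon>0$ the process $e^{-\varepsilon\theta_t}$ is a supermartingale until $\theta_t$ falls below $\bar\theta$. Started above $\bar\theta+1$, the logit never falls below $\bar\theta$ with probability at least $1-e^{-\varepsilon}$. On that event, the strong law for martingales with bounded increments gives $\theta_t\to\infty$. A finite run of beneficial acceptances has positive probability and takes the logit above $\bar\theta+1$. □
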